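# One Test Suffices: A Short Proof that Label-Invariant Distribution Properties Can Be Verified

Claude

*Autonomous unpublished manuscript*

## Abstract

Herman and Rothblum (STOC 2022) proved that every label-invariant property of distributions over $[N]$ has a tolerant 2-message interactive proof with sample and communication complexity $\widetilde O(\sqrt N)\cdot\mathsf{poly}(1/\rho)$, where $\rho$ is the gap between the two proximity parameters. The same bound holds for the verifier's running time when the property has an efficient approximate decision procedure.

We give a short, self-contained proof of this theorem. The prover states the probabilities of some sampled elements, and the verifier checks all these statements with one statistical test. The test treats all elements alike, with no buckets and no separate handling of large or small probabilities. Soundness follows from two variance computations and the identity $r+1/r-2=(r-1)^2/r$. The verifier draws $O(\sqrt N/\rho^2+1/\rho^4)$ samples.

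## 1 Introduction

How many samples does it take to check someone else's claim about a distribution? Estimating the entropy or the support size of a distribution over $[N]$ without help takes $\Theta(N/\log N)$ samples [VV11]. Herman and Rothblum [HR22] showed that about $\sqrt N$ samples suffice with the help of an untrusted prover. Their theorem covers every property that does not depend on the names of the domain elements. This paper gives a simpler proof of it.

### 1.1 Our Results

A property $\mathcal P$ is a set of distributions over $[N]$, for each $N$. It is *label-invariant* if it is closed under permutations of $[N]$. We write $\Delta(D,P)=\frac12\sum_x|D(x)-P(x)|$ and $\Delta(D,\mathcal P)=\inf_{P\in\mathcal P}\Delta(D,P)$. The notation $\widetilde O$ hides polylogarithmic factors.

**Theorem 1.1 (Tolerant verification; cf. [HR22, Theorem 1.2]).** *Every label-invariant property $\mathcal P$ has a 2-message private-coin proof system as follows. Both parties receive $N\ge2$, parameters $0\le\varepsilon_c<\varepsilon_f\le1$, and sample access to a distribution $D$ over $[N]$. Put $\rho=\varepsilon_f-\varepsilon_c$ and $m=\sqrt N/\rho^2+1/\rho^4$.*

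- ***Completeness.** If $\Delta(D,\mathcal P)\le\varepsilon_c$ and the prover is honest, the verifier accepts with probability at least $0.99$.*
- ***Soundness.** If $\Delta(D,\mathcal P)\ge\varepsilon_f$, the verifier rejects with probability at least $0.99$ against every prover.*
- ***Complexity.** The verifier draws $O(m)$ samples, and $O(m\log(N/\rho))$ bits are exchanged. The honest prover draws $\widetilde O((N+m)/\rho^2)$ samples.*

*If $\mathcal P$ has an efficient approximate decision procedure (Definition 5.1), then, with $\mathsf{poly}(\log N,1/\rho)$ more bits in the second message, the verifier runs in time $\widetilde O(m)+\mathsf{poly}(\log N,1/\rho)$. The honest prover then runs in time $\exp(\mathsf{poly}(\log N,1/\rho))$.*

As in [HR22], no running time is claimed for an arbitrary property, since membership may be undecidable. We also recover the verified histogram protocol [HR22, Theorem 4.1] and the applications to entropy and support size (Section 5.1).

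**Sample complexity.** Verifying uniformity takes $\Omega(\sqrt N/\rho^2)$ samples, even with $\varepsilon_c=0$ ([HR22, Theorem B.1], building on [CG18, Pan08]). Theorem 1.1 matches this up to a constant factor for $N^{-1/4}\le\rho\le1/4$.

### 1.2 Wider Perspective

**Earlier proofs.** Chiesa and Gur [CG18] introduced the model. The proof in [HR22] learns the heavy elements separately and has the prover assign the other sampled elements to probability buckets. It counts collisions in each bucket and shows that a prover who cheats undetected must understate the entropy. An extractor-based protocol then catches that prover.

The closest work to ours is the second proof by Herman and Rothblum [HR23], which makes the prover efficient and which Goldreich [Gol] finds more transparent. It is the simplest earlier proof we know. It replaces the entropy protocol by hiding samples from $D$ among uniform samples, and it plays two families of per-bucket tests against each other. Very heavy and very light elements still receive separate treatment. (This summary of [HR23] is from memory, and none of our proofs depends on it.)

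Later work studies public coins, with $\widetilde O(N^{2/3})$ samples [Her24], general properties [HR24], farness [CPS+25] and privacy [DDTZ26].

**What we take, and what we change.** Asking for the probabilities of sampled elements and counting collisions come from [HR22]. Hiding the samples among decoys, and constraining the answers from two opposite sides, come from [HR23]. We make three changes.

1. The decoys come from a smoothed empirical distribution. This removes the special cases for heavy and light elements.
2. One score replaces the per-bucket tests. Its expected excess over $2$ directly measures the prover's error.
3. The output is an importance-sampling estimate of a cumulative histogram. Distance to a property becomes an $L_1$ distance between functions.

**Other sources.** Guessing a secret coin goes back to the graph non-isomorphism protocol [GMW91], and collision statistics to [GR00]. Our smoothing is Laplace's add-one rule, whose $\chi^2$ analysis is standard (see [ADK15]). Using a preliminary sample in this way to neutralize heavy elements is the idea behind the flattening of Diakonikolas and Kane [DK16]. Our score resembles a proper scoring rule, a tool brought to proof systems in [AM12]. Inverse-probability weighting is due to Horvitz and Thompson [HT52]; see [CR14] for its use in testing. Lemma 3.2 is a form of the known identity between sorted $\ell_1$ distance and earthmover distance [VV16, HJW18].

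## 2 Technical Overview

**A score with a known minimum.** Let $R$ be a distribution that the verifier knows explicitly, and let $Q=(D+R)/2$. The verifier sends $z\sim Q$, keeping secret whether it came from $D$ or from $R$. A claim about $D(z)$ amounts to a claim $q$ about $Q(z)$.

The verifier has two unbiased estimators whose values the prover does not see. The frequency $X$ of $z$ in a fresh sample from $Q$ estimates $Q(z)$. Also, by Bayes' rule, $z$ came from $R$ with probability $R(z)/(2Q(z))$. So the variable $Y$ that equals $2/R(z)$ in that case, and $0$ otherwise, estimates $1/Q(z)$. Hence
$$\mathbb E\left[\frac Xq+qY\right]=\frac1r+r=2+\frac{(r-1)^2}{r},\qquad\text{where } r=\frac q{Q(z)}.$$
The truth scores $2$ in expectation, and every lie scores more. The verifier averages the score over $s\approx\sqrt N$ elements.

**Choosing the decoys.** The relative variance of $Y$ is $D(z)/R(z)$. For uniform $R$ its average can be of order $N$, because of heavy elements. We instead let $R$ pick a random entry from a list containing the whole domain and $s$ samples from $D$. The average then drops to $O(1+N/s)$, for every $D$.

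**From probabilities to properties.** Weighting each sampled element by $1/q$, the verifier estimates how many domain elements have probability above $t$, for all $t$ at once. This function determines $D$ up to relabeling.

**Organization.** Section 3 collects elementary facts. Section 4 gives the protocol and its analysis. Section 5 deduces Theorem 1.1.

## 3 Preliminaries

Throughout, $\|\cdot\|$ is the $\ell_1$ norm of a vector or the $L_1$ norm of a function on $[0,1]$.

**Definition 3.1.** The *cumulative histogram* of $u\in[0,1]^N$ is the function $F_u(t)=|\{x:u(x)>t\}|$, for $t\in[0,1]$.

**Lemma 3.2.** *For $u,v\in[0,1]^N$, we have $\min_\pi\|u-\pi(v)\|=\|F_u-F_v\|$, where $\pi$ ranges over permutations of the coordinates.*

*Proof.* Since $|a-b|=\int_0^1|\mathbf 1[a>t]-\mathbf 1[b>t]|\,dt$ for $a,b\in[0,1]$,
$$\|u-\pi(v)\|=\int_0^1\big|\{u>t\}\,\triangle\,\{\pi(v)>t\}\big|\,dt\ \ge\ \int_0^1|F_u(t)-F_v(t)|\,dt.$$
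If $\pi(v)$ is sorted in the same order as $u$, the two sets are nested for every $t$, and equality holds. ∎

**Fact 3.3.** *Let $K\sim\mathrm{Binomial}(n,p)$.*

1. *If $p>0$, then $\mathbb E[1/(1+K)]\le1/(np)$.*
2. *If $a\ge p$ and $0<\gamma\le1$, then $\Pr[|K/n-p|>\gamma a]\le2e^{-\gamma^2an/3}$.*

*Proof.* The identity $\frac1{k+1}\binom nk=\frac1{n+1}\binom{n+1}{k+1}$ gives $\mathbb E[1/(1+K)]=\frac{1-(1-p)^{n+1}}{(n+1)p}$. The second item is Bernstein's inequality, $\Pr[|K-np|>\lambda]\le2\exp\big(-\lambda^2/(2np+2\lambda/3)\big)$, with $\lambda=\gamma an$. ∎

## 4 Main Result

**Theorem 4.1 (Verified cumulative histogram).** *For $N\ge2$ and $\varepsilon\in(0,1)$ there is a 2-message protocol in which both parties have sample access to a distribution $D$ over $[N]$. The verifier either rejects or outputs a non-increasing step function $\widehat F$ determined by the two messages.*

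- *With the honest prover, with probability at least $0.99$ the verifier outputs $\widehat F$ and $\|\widehat F-F_D\|\le\varepsilon$.*
- *With any prover, the probability that the verifier outputs $\widehat F$ and $\|\widehat F-F_D\|>\varepsilon$ is at most $0.01$.*

*For some $s=O(\sqrt N/\varepsilon^2+1/\varepsilon^4)$, the verifier draws at most $3s$ samples and runs in time $\widetilde O(s)$, and the communication is $O(s\log(N/\varepsilon))$ bits. The honest prover's sample complexity and running time are $\widetilde O((N+s)/\varepsilon^2)$.*

> **Figure 1: The protocol.**
>
> Set $\gamma=\varepsilon/12$, $\ s=\lceil10^6(\sqrt N/\gamma^2+1/\gamma^4)\rceil$ and $n=\lceil3(N+s)\ln(1000N)/\gamma^2\rceil$.
>
> 1. **Verifier's message.** Draw $w_1,\dots,w_s\sim D$. Let $R$ be the distribution of a uniformly random entry of the list $(1,\dots,N,w_1,\dots,w_s)$, and let $Q=(D+R)/2$. For each $i\in[s]$, toss a secret fair bit $b_i$. Draw $z_i\sim R$ if $b_i=1$, and $z_i\sim D$ otherwise. Send $w$ and $z$.
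>
> 2. **Prover's message.** Send *tags* $d_1,\dots,d_s\in\{0,\frac1n,\dots,1\}$. The honest prover draws $n$ samples from $D$ and lets $d_i$ be the fraction of them equal to $z_i$.
>
> 3. **The test.** Draw fresh samples $y_1,\dots,y_s\sim Q$, and put
> $$q_i=\frac{d_i+R(z_i)}2,\qquad X_i=\frac{|\{j:y_j=z_i\}|}s,\qquad Y_i=\frac{2b_i}{R(z_i)}.$$
> Reject if the message is malformed, or if
> $$T:=\frac1s\sum_{i=1}^s\left(\frac{X_i}{q_i}+q_iY_i\right)>2+4\gamma^2.$$
>
> 4. **Output.** $\displaystyle\widehat F(t)=\frac1s\sum_{i=1}^s\frac{\mathbf 1[d_i>t]}{q_i}$.

### 4.1 Proof of Theorem 4.1

Note that $R(x)\ge1/(N+s)$ for all $x$, and that given $w$ the $z_i$ are i.i.d. from $Q$. Fix any prover, together with its coins and samples, so that the tags are functions of $(w,z)$. Define
$$r_i=\frac{q_i}{Q(z_i)},\qquad e_i=1-\min\{r_i,1/r_i\},\qquad\alpha_i=\min\{1/r_i,3\},\qquad\beta_i=\min\{r_i,3\}.$$
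Thus $e_i$ is the relative error of $q_i$. The caps at $3$, which appear only in the analysis, keep the prover from inflating the variance. Let
$$Z=\frac1s\sum_i\alpha_i\left(\frac{X_i}{Q(z_i)}-1\right)+\frac1s\sum_i\beta_i\big(Q(z_i)Y_i-1\big).$$
Since $X_i,Y_i\ge0$,
$$T\ \ge\ Z+\frac1s\sum_i(\alpha_i+\beta_i),\qquad\text{with equality if all } r_i\in[1/3,3].\tag{1}$$

**Claim 4.2 (The noise is small).** $\Pr[|Z|>\gamma^2]\le0.001$.

*Proof.* Condition on $(w,z)$, which fixes all $\alpha_i$ and $\beta_i$. The $y_j$ are i.i.d. from $Q$. By Bayes' rule, the bits $b_i$ are independent of each other and of $y$, with $\Pr[b_i=1]=\theta_i:=R(z_i)/(2Q(z_i))$. Also $Q(z_i)Y_i=b_i/\theta_i$. So the two averages in $Z$ are conditionally independent with mean zero. It suffices to bound their conditional variances $V_1,V_2$ in expectation.

Let $c_x=|\{i:z_i=x\}|$. Up to an additive constant, the first average is $\frac1s\sum_jf(y_j)$, where
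$$f(x)=\frac1{sQ(x)}\sum_{i:z_i=x}\alpha_i\le\frac{3c_x}{sQ(x)}.$$
Hence $V_1\le\frac1s\sum_xQ(x)f(x)^2\le\frac9{s^3}\sum_xc_x^2/Q(x)$. Since $\mathbb E[c_x^2\mid w]\le sQ(x)+s^2Q(x)^2$,
$$\mathbb E[V_1]\le9(N+s)/s^2.$$

For the second average, $b_i/\theta_i$ has variance $1/\theta_i-1=D(z_i)/R(z_i)$. Hence $V_2\le\frac9{s^2}\sum_iD(z_i)/R(z_i)$. Now $R(x)=(1+K_x)/(N+s)$ with $K_x\sim\mathrm{Binomial}(s,D(x))$, so Fact 3.3(1) gives $\mathbb E[D(x)/R(x)]\le(N+s)/s$. Therefore
$$\mathbb E\left[\frac{D(z_i)}{R(z_i)}\right]=\frac12+\frac12\sum_xD(x)\,\mathbb E\left[\frac{D(x)}{R(x)}\right]\le\frac{N+s}s,$$
and $\mathbb E[V_2]\le9(N+s)/s^2$.

In total, $\mathbb E[Z^2]\le18(N/s^2+1/s)\le36\cdot10^{-6}\gamma^4$. Chebyshev's inequality finishes the proof. ∎

Next, let $F^*(t)=\frac1s\sum_i\mathbf 1[D(z_i)>t]/Q(z_i)$. This is the output that exact tags would produce.

**Claim 4.3 (Exact tags give a good output).** $\Pr[\|F^*-F_D\|>\gamma]\le0.006$.

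*Proof.* Condition on $w$ and fix $t>0$. Then $F^*(t)$ is an average of $s$ i.i.d. terms with mean $F_D(t)$ and second moment
$$\sum_{x:D(x)>t}\frac1{Q(x)}\le\frac{2F_D(t)}t\le\frac{2\sqrt N}{t^{3/2}}.$$
Here we used $Q\ge D/2$ and $F_D(t)\le\min\{N,1/t\}\le\sqrt{N/t}$. Bounding the mean deviation by the standard deviation,
$$\mathbb E\|F^*-F_D\|\le\sqrt{2\sqrt N/s}\int_0^1t^{-3/4}\,dt=4\sqrt{2\sqrt N/s}\le0.006\,\gamma.$$
Apply Markov's inequality. ∎

**Claim 4.4 (Nearly exact tags give nearly the same output).** $\|\widehat F-F^*\|\le\frac4s\sum_ie_i$.

*Proof.* Fix $i$. Let $a\le a'$ be the numbers $d_i$ and $D(z_i)$ in increasing order, and let $c=R(z_i)$. Then $e_i=(a'-a)/(a'+c)$. The $i$-th summands of $\widehat F$ and $F^*$ are $\frac2{a+c}\mathbf 1_{[0,a)}$ and $\frac2{a'+c}\mathbf 1_{[0,a')}$, in some order. Their distance is
$$a\left(\frac2{a+c}-\frac2{a'+c}\right)+\frac{2(a'-a)}{a'+c}=\frac{2a}{a+c}\,e_i+2e_i\le4e_i.\qquad∎$$

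Call an execution *good* if $|Z|\le\gamma^2$ and $\|F^*-F_D\|\le\gamma$. For every prover, this has probability at least $0.993$. The next two paragraphs leave some slack, which we use for rounding.

**Soundness.** We have $\alpha_i+\beta_i\ge2+e_i^2$ for every $i$. To see this, assume by symmetry that $r_i\ge1$. If $r_i\le3$, then $\alpha_i+\beta_i=2+r_i(1-1/r_i)^2\ge2+e_i^2$. Otherwise $\beta_i=3\ge2+e_i^2$.

So in a good execution with $T\le2+5\gamma^2$, inequality (1) gives $\frac1s\sum_ie_i^2\le6\gamma^2$. By Claim 4.4 and Cauchy–Schwarz,
$$\|\widehat F-F_D\|\le4\sqrt6\,\gamma+\gamma<11\gamma.\tag{2}$$

**Completeness.** Apply Fact 3.3(2) with $a=D(x)+1/(N+s)$, and take a union bound over $x\in[N]$. Except with probability $0.002$, the honest prover's frequency for every $x$ is within $\gamma(D(x)+R(x))$ of $D(x)$.

In that case $|r_i-1|\le\gamma$ for all $i$, so $\alpha_i+\beta_i=2+(r_i-1)^2/r_i\le2+2\gamma^2$. If the execution is also good, the equality case of (1) gives $T\le2+3\gamma^2$. The test then passes, and (2) holds. The total failure probability is at most $0.009$.

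**Complexity.** The messages consist of $3s$ numbers of $O(\log(N/\varepsilon))$ bits each. The verifier finds all $R(z_i)$ and $X_i$ by sorting $w,z,y$, and finds the steps of $\widehat F$ by sorting the tags.

By the bounds above, it suffices to compute $T$ to within $\gamma^2$ and each $1/q_i$ in $\widehat F$ to within $\gamma$. The error in (2) then stays below $12\gamma=\varepsilon$. Since $q_i$ and $R(z_i)$ are at least $1/(2(N+s))$, arithmetic on $O(\log(N/\varepsilon))$ bits achieves this. The honest prover only counts occurrences among its $n$ samples. ∎

## 5 Applications to Tolerant Verification

Buckets enter only at this point, because the hypothesis on $\mathcal P$ in [HR22] is phrased in terms of them.

For $\tau\in(0,0.1]$, put $t_j=e^{j\tau}/N$. Fix a cutoff index $j_0$ with $(\tau/N)^{O(1)}\le t_{j_0}\le2\tau/N$. The *$\tau$-histogram* of a distribution $P$ is the list $h$ of the counts
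$$h_j=|\{x:t_j\le P(x)<t_{j+1}\}|,$$
over all $j\ge j_0$ with $t_j\le1$. It has $O(\tau^{-1}\log(N/\tau))$ entries.

For any such list, define $F_h=\sum_jh_j\mathbf 1_{[0,t_j)}$. If $h$ is the $\tau$-histogram of $P$, then $F_h=F_u$, where $u$ rounds each $P(x)$ down to the nearest $t_j$, or to $0$ below the cutoff. By Lemma 3.2,
$$\|F_h-F_P\|\le\|u-P\|\le(1-e^{-\tau})+Nt_{j_0}\le3\tau.\tag{3}$$

**Definition 5.1 (after [HR22, Definition 2.6]).** An *efficient approximate decision procedure* for $\mathcal P$ is an algorithm $A$ together with a function $\mu(N,\sigma)=\mathsf{poly}(\sigma,1/\log N)$. Given $N$, $\sigma$, $\tau\le\mu(N,\sigma)$ and a list $h$, it runs in time $\mathsf{poly}(\log N,1/\sigma,1/\tau)$, and:

- it accepts if $h$ is the $\tau$-histogram of a member of $\mathcal P$;
- it rejects unless $h$ is the $\tau$-histogram of some $P'$ with $\Delta(P',\mathcal P)\le\sigma$.

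*Proof of Theorem 1.1.* Run the protocol of Theorem 4.1 with $\varepsilon=\rho/10$, and reject if it rejects. It remains to decide correctly whenever $\|\widehat F-F_D\|\le\varepsilon$. By Lemma 3.2 and label-invariance,
$$2\Delta(D,\mathcal P)=\inf_{P\in\mathcal P}\|F_D-F_P\|.$$
So $\inf_{P\in\mathcal P}\|\widehat F-F_P\|$ is within $\varepsilon$ of $2\Delta(D,\mathcal P)$. The verifier accepts if this infimum is at most
$$\varepsilon_c+\varepsilon_f=2\varepsilon_c+10\varepsilon=2\varepsilon_f-10\varepsilon.$$
This proves the theorem apart from the running times.

Now suppose that $\mathcal P$ has a procedure $A$. Set $\sigma=\varepsilon$ and $\tau=\min\{\varepsilon,\mu(N,\sigma)\}$. The prover appends to its message a list $h$ with entries in $\{0,\dots,N\}$. In place of computing the infimum, the verifier checks that $A$ accepts $h$ and that $\|\widehat F-F_h\|\le\varepsilon_c+\varepsilon_f$. The honest prover knows $\widehat F$, so it can try all $\exp(\mathsf{poly}(\log N,1/\rho))$ lists and send one that passes, if there is one.

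*Completeness.* If $\Delta(D,\mathcal P)\le\varepsilon_c$, choose $P\in\mathcal P$ with $\Delta(D,P)\le\varepsilon_c+\varepsilon$. Its histogram $h$ is accepted by $A$, and by (3),
$$\|\widehat F-F_h\|\le\varepsilon+2(\varepsilon_c+\varepsilon)+3\tau\le2\varepsilon_c+6\varepsilon.$$

*Soundness.* Suppose that $\Delta(D,\mathcal P)\ge\varepsilon_f$ and that $A$ accepts $h$. Then $h$ is the histogram of some $P'$ with $\Delta(P',\mathcal P)\le\varepsilon$. Every relabeling of $P'$ is at distance at least $\varepsilon_f-\varepsilon$ from $D$. By Lemma 3.2 and (3),
$$\|\widehat F-F_h\|\ge2(\varepsilon_f-\varepsilon)-\varepsilon-3\tau\ge2\varepsilon_f-6\varepsilon.$$

Both bounds are $4\varepsilon$ away from the threshold, so it is enough to compute $\|\widehat F-F_h\|$ to within $\varepsilon$. Merging the breakpoints of the two step functions does this in time $\widetilde O(s)+\mathsf{poly}(\log N,1/\rho)$. ∎

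**Remark 5.2 (Histograms given by masses).** In [HR22, Definition 6.1], a histogram lists the bucket masses $p_j$, handled as exact numbers, and $A$ is promised that some distribution over $[N]$ has these masses. Under the same convention, the verifier's bounds hold for that definition too.

The prover sends both $(p_j)$ and $h$. The verifier checks that $h_jt_j\le p_j<h_jt_{j+1}$ or $h_j=p_j=0$, for each $j$. It also checks that the remaining mass $1-\sum_jp_j\ge0$ fits below the cutoff on the remaining $N-\sum_jh_j\ge0$ elements. These checks certify the promise, and it runs $A$ on $(p_j)$. Any distribution with these masses has counts $h'_j$ with $|h_j-h'_j|\,t_j\le\tau p_j$. So (3) holds with $4\tau$ in place of $3\tau$, which the slack absorbs.

### 5.1 Verified Histograms, Entropy and Support Size

**Corollary 5.3.** *Let $\varepsilon<1/2$. In time $\widetilde O(s)$, the verifier of Theorem 4.1 can turn $\widehat F$ into a distribution $\widetilde D$ over $[N]$, described by $O(s)$ intervals on which it is constant. If $\|\widehat F-F_D\|\le\varepsilon$, then some relabeling of $\widetilde D$ is within distance $2\varepsilon$ of $D$.*

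*Proof.* Round each value of $\widehat F$ to the nearest integer in $\{0,\dots,N\}$, breaking ties downward, and call the result $G$. Since $F_D$ takes values in this set, $\|G-F_D\|\le2\varepsilon$.

We have $G=F_v$, where $v(k)$ is the length of the interval $\{t:G(t)\ge k\}$. By Lemma 3.2, $\|\pi(v)-D\|\le2\varepsilon$ for some $\pi$, and in particular $|\,\|v\|-1|\le2\varepsilon<1$. Put $\widetilde D=v/\|v\|$ (rejecting if $v=0$). Then $\|\pi(\widetilde D)-D\|\le4\varepsilon$. ∎

**Histograms.** Theorem 4.1 of [HR22] asks, for $\tau<0.1$, for a bucket histogram of a distribution within $\sqrt\tau/2$ of $D$ up to relabeling (within $2\sqrt\tau$ against a cheating prover). Take $\varepsilon=\sqrt\tau/4$ and output the histogram of $\widetilde D$ at the required resolution.

**Entropy.** Distributions over $[N]$ at distance at most $\delta\le1/2$ have entropies differing by at most $\delta\log_2N+H_2(\delta)$, where $H_2$ is the binary entropy [Zha07]. For $\sigma\le1$, a suitable $\varepsilon=\Theta(\sigma/\log(N/\sigma))$ therefore makes the entropy of $\widetilde D$ a verified estimate of that of $D$, to within $\sigma/3$. This gives [HR22, Theorem 1.1].

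**Support size.** If every nonzero probability of $D$ is at least $1/N$, its support size equals $N\int_0^{1/N}F_D$. So $N\int_0^{1/N}\widehat F$ is a verified estimate of it, to within $\varepsilon N$.

## References

[ADK15] J. Acharya, C. Daskalakis, G. Kamath. Optimal testing for properties of distributions. NIPS 2015.

[AM12] P. D. Azar, S. Micali. Rational proofs. STOC 2012.

[CG18] A. Chiesa, T. Gur. Proofs of proximity for distribution testing. ITCS 2018.

[CPS+25] C. Canonne, S. Polgar, A. V. Singh, S. A. Thyagarajan, J. Q. Yang. Verification of statistical properties: redefining the possible. ECCC TR25-199; arXiv:2611.26951.

[CR14] C. Canonne, R. Rubinfeld. Testing probability distributions underlying aggregated data. ICALP 2014.

[DDTZ26] E. Du, C. Dwork, P. Tankala, L. Zhang. Differentially private verification of distribution properties. arXiv:2604.10819.

[DK16] I. Diakonikolas, D. M. Kane. A new approach for testing properties of discrete distributions. FOCS 2016.

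[GMW91] O. Goldreich, S. Micali, A. Wigderson. Proofs that yield nothing but their validity. J. ACM 38(3), 1991.

[Gol] O. Goldreich. Comments on [HR23]. www.wisdom.weizmann.ac.il/~oded/MC/360.html.

[GR00] O. Goldreich, D. Ron. On testing expansion in bounded-degree graphs. ECCC TR00-020.

[Her24] T. Herman. Public coin interactive proofs for label-invariant distribution properties. RANDOM 2024.

[HJW18] Y. Han, J. Jiao, T. Weissman. Local moment matching. COLT 2018; arXiv:1802.08405.

[HR22] T. Herman, G. N. Rothblum. Verifying the unseen: interactive proofs for label-invariant distribution properties. STOC 2022; ECCC TR22-052.

[HR23] T. Herman, G. N. Rothblum. Doubly-efficient interactive proofs for distribution properties. FOCS 2023; ECCC TR23-161.

[HR24] T. Herman, G. N. Rothblum. Interactive proofs for general distribution properties. FOCS 2024; ECCC TR24-094.

[HT52] D. G. Horvitz, D. J. Thompson. A generalization of sampling without replacement from a finite universe. JASA 47, 1952.

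[Pan08] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. IEEE Trans. Inf. Theory 54(10), 2008.

[VV11] G. Valiant, P. Valiant. Estimating the unseen. STOC 2011.

[VV16] G. Valiant, P. Valiant. Instance optimal learning of discrete distributions. STOC 2016; arXiv:1504.05321.

[Zha07] Z. Zhang. Estimating mutual information via Kolmogorov distance. IEEE Trans. Inf. Theory 53(9), 2007.
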